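# From EP to GBP in One Step

Claude

*Autonomous unpublished manuscript*

## Abstract

EP and GBP approximate a distribution by local beliefs that must agree where they overlap. Welling, Minka and Teh related the two by showing that a structured region graph with decomposable inner regions reduces to an ordinary region graph with the same fixed points. Their argument rewrites the graph repeatedly and relies on the invariance of each rewrite. We write down the final graph directly: list the cliques and separators of every inner region, and place each one below the earlier ones that contain it. One counting identity gives all the counting numbers, and one Kullback–Leibler identity matches the fixed points. The same graph is reached by the original reduction operators, so the theorem is recovered in full. A second short construction shows that if large regions are allowed, equivalence with an ordinary region graph needs no decomposability.

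## 1 INTRODUCTION

Generalized belief propagation (GBP; Yedidia et al., 2002) and expectation propagation (EP; Minka, 2001) improve on loopy belief propagation in different ways. GBP enlarges the sets of variables on which beliefs must agree, while EP matches the moments of a chosen family, such as a tree (Minka & Qi, 2004). Welling et al. (2005a) placed both in the framework of structured region graphs (SRGs). Their main result (their Theorem 2) says that an SRG with decomposable inner regions can be turned into an ordinary region graph (RG) by reductions that preserve fixed points. In particular, EP with a decomposable base region is a case of GBP.

Their proof splits regions along complete separators, working upward through a sequence of intermediate SRGs. The printed induction is brief because the substance lies in the Split operator, which must preserve validity, the other counting numbers, and the critical points of the free energy. The proofs for the operators are deferred to a technical report (Welling et al., 2005b), which we have not seen. Welling (2004) gives the corresponding case analysis for outer regions of ordinary RGs, and later work uses the operators by reference (Gelfand & Welling, 2012). We know of no other proof of the general theorem.

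We compare the given SRG with the final RG directly. The proof of equivalence (Theorems 1 and 2) involves no operators and no intermediate graphs. We then check that Splits lead to this RG (Theorem 3), which requires only reading off the links. No result about the operators is assumed, and the one graph-theoretic fact we need is proved in the appendix.

The ingredients within a single region are classical. They are the running intersection ordering and the clique–separator product formula (Beeri et al., 1983; Lauritzen, 1996), which also underlie tree-structured EP. Treating a region graph as a partial order follows McEliece & Yildirim (2003). What we add is an order on the cliques and separators of all regions together, under which these single-region facts give the whole theorem.

## 2 STRUCTURED REGION GRAPHS

This section recalls the setting of Welling et al. (2005a). The target distribution is $p(\mathbf{x})\propto\prod_a f_a(x_a)$, where each variable takes finitely many values. Factors and beliefs are positive for now; zeros are treated at the end of section 4.

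An SRG is a finite directed acyclic graph of *regions*. Parentless regions are *outer* and the rest are *inner*. A region $R$ has variables $x_R$ and a collection of *cliques*. We count subsets of cliques as cliques, which adds no constraints. Each factor belongs to one outer region, and $f_R$ is the product of the factors in $R$. The cliques and factors of a region cover its variables. Inclusions between regions refer to their variable sets, and distinct regions may have the same variables.

Write $R\succ D$ when $R$ is an ancestor of $D$. The *counting numbers* are the unique solution of

$$\sum_{R\succeq D}c_R=1\qquad\text{for all }D. \tag{1}$$

An SRG is *valid* if it has three properties.

**Connectedness** The regions containing any given variable induce a connected subgraph.

**Balancedness** The counting numbers of those regions add up to 1.

**Hierarchy** Each clique of a child is a clique of its parent.

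A region is *complete* if $x_R$ is a clique. It is *decomposable* if its cliques are the complete vertex sets of a triangulated graph. An *ordinary RG* is an SRG whose inner regions are complete. An *EP-graph* has a single inner region, the *base region*, which is a child of all the outer regions.

Beliefs $q=(q_R)$ are *consistent* if each parent and child have the same marginals on the child's cliques. By hierarchy, the same then holds for any ancestor and descendant. On consistent beliefs the free energy is

$$F(q)=\sum_R c_R\sum_{x_R}q_R(x_R)\log\frac{q_R(x_R)}{f_R(x_R)}. \tag{2}$$

The family $\mathcal H(R)$ of an inner region consists of the distributions that are products of functions on its cliques. Like Welling et al., we compare algorithms through their free energies: a *fixed point* is a critical point of $F$ whose inner beliefs lie in their families. We will see that the last requirement is automatic unless $c_R=0$.

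## 3 REDUCING SRGs TO RGs

Fix a valid SRG $\mathcal R$ with decomposable inner regions. The maximal cliques of an inner region can be numbered $K_1,\dots,K_m$ so that each *separator*

$$S_j=K_j\cap(K_1\cup\dots\cup K_{j-1}),\qquad j\ge2,$$

lies in a single earlier clique $K_l$ (see the appendix). The *pieces* of the region are the entries of the list

$$K_1,\;K_2,\,S_2,\;K_3,\,S_3,\;\dots,\;K_m,\,S_m,$$

each regarded as a complete region without factors. A piece $P$ has sign $\sigma_P=+1$ if it is a $K_j$ and $\sigma_P=-1$ if it is an $S_j$. An outer region is left as it is and counts as its own single piece, with sign $+1$.

**Definition** The regions of $\mathcal R'$ are all the pieces. For a piece $P$ of $R$ and a piece $Q$ of $D$, put $P\succ Q$ if $P\supseteq Q$ and $P$ comes earlier, meaning that either $R\succ D$, or $R=D$ and $P$ precedes $Q$ in the list. This is a strict partial order. Link $P$ to $Q$ when $P\succ Q$ and no piece lies between them.

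Empty separators are harmless: they have trivial beliefs and only empty descendants, so they may be kept or discarded.

A set lies in $S_i$ exactly when it lies in $K_i$ and in some earlier maximal clique. Hence for any set $T$ contained in one of $K_1,\dots,K_j$,

$$\sum_{i=1}^{j}[T\subseteq K_i]-\sum_{i=2}^{j}[T\subseteq S_i]=1, \tag{3}$$

since every clique containing $T$, apart from the first, cancels against its own separator.

**Theorem 1** $\mathcal R'$ is a valid ordinary RG, in which a piece $P$ of $R$ has counting number $\sigma_Pc_R$.

**Proof:** Let $Q$ be a piece of an inner region $D$. For each $R\succeq D$, the signs of the pieces $P\succeq Q$ of $R$ sum to 1:

- If $R\succ D$, then $Q$ is a clique of $R$. The claim is (3) for the whole list of $R$, or is trivial if $R$ is outer.
- If $R=D$ and $Q=S_j$, the claim is (3) with $T=S_j$.
- If $R=D$ and $Q=K_j$, the only such piece is $Q$, because $K_j$ is maximal.

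The proposed numbers of all $P\succeq Q$ therefore add up to $\sum_{R\succeq D}c_R=1$. Outer regions keep the number 1, so (1) holds throughout $\mathcal R'$. Balancedness is inherited from $\mathcal R$ in the same way, by taking $T$ in (3) to be a single variable.

Each piece of an inner region is complete, lies below an outer region, and is a clique of every piece above it. So $\mathcal R'$ is an ordinary RG satisfying hierarchy.

For connectedness, fix a variable. The pieces of an inner region that contain it are a first clique followed by pairs $K_j,S_j$. They are connected, since each $S_j$ lies below $K_j$ and below an earlier $K_l$. If $R\succ D$, each such piece of $D$ lies below a piece of $R$. Connectedness in $\mathcal R'$ thus follows from connectedness in $\mathcal R$. □

For example, take an EP-graph with $n$ outer regions, whose base region is a star with edges $01$, $02$, $03$. The list is $01,\,02,\,0,\,03,\,0$. Each edge has counting number $1-n$. The first copy of node $0$ lies below the outer regions and two edges, so its number is $1-n-2(1-n)=n-1$. The second copy also lies below the first copy and the third edge. These two cancel, so it too has number $n-1$.

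## 4 FREE ENERGY

Let $F'$ be the free energy of $\mathcal R'$. Given consistent beliefs $q$ on $\mathcal R$, let $\pi(q)$ assign to each piece of $R$ the corresponding marginal of $q_R$. These beliefs are consistent on $\mathcal R'$, and the outer beliefs are unchanged.

**Theorem 2** The map $\pi$ is a bijection from the fixed points of $\mathcal R$ to those of $\mathcal R'$, and it preserves their free energies.

**Proof:** Given consistent beliefs $b$ on $\mathcal R'$, define $\iota(b)$ by keeping the outer beliefs and setting, for inner $R$,

$$\iota(b)_R=b_{K_1}\prod_{j=2}^m\frac{b_{K_j}}{b_{S_j}}. \tag{4}$$

Because $S_j\prec K_j$, the $j$th ratio is a conditional distribution of the new variables $K_j\setminus S_j$ given $S_j$. Multiplying by it leaves the earlier marginals intact. Because $S_j$ also lies below an earlier $K_l$, the preceding product has marginal $b_{S_j}$ by induction on $j$, so the new product has marginal $b_{K_j}$. Thus $\iota(b)_R\in\mathcal H(R)$ and $\pi\iota(b)=b$. Moreover $\iota(b)$ is consistent, since for $R\succ D$ each maximal clique of $D$ lies below a piece of $R$.

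Now let $q$ be consistent, and put $b=\pi(q)$ and $\hat q=\iota(b)$. Taking the logarithm of (4) and averaging under $q_R$ gives

$$\sum_{x_R}q_R\log\hat q_R=\sum_{P\text{ piece of }R}\sigma_P\sum_{x_P}b_P\log b_P .$$

Multiplying by $c_R$ and using Theorem 1, we obtain

$$F(q)=F'(\pi(q))+\sum_{R\text{ inner}}c_R\,\mathrm{KL}(q_R\,\|\,\hat q_R). \tag{5}$$

If $q_R\in\mathcal H(R)$, then $\log(q_R/\hat q_R)$ is a sum of functions on cliques. The two distributions have the same clique marginals, so

$$J_R:=\sum_{x_R}(q_R-\hat q_R)\log\frac{q_R}{\hat q_R}$$

vanishes. Each summand is positive wherever $q_R\ne\hat q_R$, so $q_R=\hat q_R$. The consistent $q$ with inner beliefs in their families are therefore exactly the points $\iota(b)$.

At such a point, each divergence in (5) is a smooth nonnegative function of $q$ with value zero, so its derivative is zero. Hence $F$ and $F'\circ\pi$ have the same value and derivative there. Since $\pi$ is linear and maps onto the consistent beliefs of $\mathcal R'$, the point $\iota(b)$ is critical for $F$ exactly when $b$ is critical for $F'$. Finally, every critical point of $F'$ is a fixed point, because the family of a complete region imposes no restriction. □

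In particular, an EP algorithm with a decomposable base region has the same fixed points as a GBP algorithm whose inner regions are the cliques and separators of that base.

**Other critical points.** Moving an inner belief $q_R$ in the direction $q_R-\hat q_R$ preserves consistency and $\pi(q)$. By (5), the derivative of $F$ in this direction is $c_RJ_R$. So every critical point has $q_R=\hat q_R\in\mathcal H(R)$ whenever $c_R\ne0$. If $c_R=0$, then $q_R$ enters the problem only through its clique marginals, and membership in $\mathcal H(R)$ merely selects a representative.

**Zeros.** If factors or beliefs may vanish, consider beliefs of finite free energy, take variations that preserve supports, and read $0/0$ as $0$ in (4). A product of nonnegative clique functions is positive exactly where all its clique marginals are. So any $q_R\in\mathcal H(R)$ has the same support as $\hat q_R$, and the supports of $b$ and $\iota(b)$ determine each other. The proof of Theorem 2 then applies to each choice of supports.

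## 5 REDUCTION RULES

The equivalence is now proved. The theorem of Welling et al. also says that an ordinary RG can be reached using their operators. Two of these suffice.

**Link-Death** A link that duplicates a longer directed path may be removed.

**Split** For an inner region $R$, let $R[V]$ be the region on $V$ with the cliques of $R$ that lie in $V$. Partition the variables of $R$ into $A,B,S$, where $S$ is a clique, no clique meets both $A$ and $B$, and no child meets both. Replace $R$ by $R[A\cup S]$ and $R[B\cup S]$, which inherit its parents, and their common child $R[S]$. Link $R[S]$ to every former descendant of $R$ that it contains. Attach each remaining child to whichever of the other two contains it.

**Theorem 3** $\mathcal R'$ is obtained from $\mathcal R$ by Splits followed by Link-Death.

**Proof:** Suppose all descendants of a region are complete. They are then cliques of that region, so the condition on children in a Split follows from the one on cliques. The Split places each new region above exactly those former descendants that it contains. Indeed, a descendant inside $S$ is linked to $R[S]$. A descendant meeting $A$ lies at or below a child meeting $A$, which is attached to $R[A\cup S]$, and likewise for $B$. The order among the other regions is unchanged.

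As in the original proof, treat each inner region $R$ after its descendants. Write $U_j=K_1\cup\dots\cup K_j$. For $j=m,\dots,2$, split $R[U_j]$ into $K_j$, $R[U_{j-1}]$ and $S_j$. This is allowed because every clique inside $U_j$ lies in one of $K_1,\dots,K_j$: if the first $K_l$ containing it had $l>j$, it would lie in $S_l$ and hence in an earlier clique.

By the first paragraph, the descendants of $R[U_j]$ are those it contains among $S_{j+1},\dots,S_m$ and the pieces of regions below $R$. These are all complete. Each piece of $R$ thus ends up above exactly the later separators and the pieces of lower regions that it contains. No piece contains a later maximal clique of its own list, so this is the order of $\mathcal R'$. Link-Death removes any surplus links. □

Theorems 1–3 together give the theorem of Welling et al., including the preservation of fixed points.

## 6 ARBITRARY INNER REGIONS

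The abstract of Welling et al. (2005a) asserts the inclusion of EP in GBP for all discrete models, while their theorem assumes decomposability. The assumption can be dropped if we ask only for an equivalent RG, without requiring small regions or a sequence of reductions.

Suppose two outer regions share a clique $T$, and let $w$ be any integer. Choose $u\ge2$ and $v\ge0$ with $v-u=w$. A *tie on $T$ of weight $w$* consists of $u+v$ new complete regions on $T$. The first $u$ are children of both outer regions, and the other $v$ are children of the first two new regions. By (1), their counting numbers are $-1$ and $+1$ respectively. The tie therefore forces the two outer beliefs to have a common marginal $q_T$, and adds $w\sum q_T\log q_T$ to the free energy.

**Theorem 4** For every valid SRG there is a valid ordinary RG and a linear bijection between their consistent beliefs that preserves the free energy.

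**Proof:** Delete all links. Keep the outer regions, writing $R^*=R$ for them. Replace each inner region $R$ by two complete outer regions $R^*,R^{**}$ on $x_R$, without factors, tied on $x_R$ with weight $c_R-2$. For each former link $R\to D$ and each maximal clique $T$ of $D$, tie $R^*$ to $D^*$ on $T$ with weight 0.

The regions replacing an inner $R$ carry one common belief $q_R$ and have total counting number $c_R$. The ties replacing the links impose exactly the original constraints and add nothing to the free energy. This gives the bijection, and also balancedness. Hierarchy holds by construction. Every variable of $D$ lies in a maximal clique of $D$, so the ties replacing a link $R\to D$ preserve connectedness. □

## 7 DISCUSSION

The reduction of SRGs to RGs comes down to two identities. By (3), the pieces of a region look like the region itself to everything below them, so counting numbers are only multiplied by signs. By (5), the two free energies differ by divergences that vanish to first order at beliefs in the families.

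Theorem 4 clarifies what decomposability buys. An equivalent RG always exists, but for an EP-graph that construction stores tables over all the variables and has no computational value. With decomposability, no inner region need be larger than a clique of the original graph. Which other families admit an equivalent RG with small inner regions?

All of these statements concern fixed points as defined by the free energy. They do not compare the speed or stability of particular update rules, and such rules need some care on graphs with duplicate regions or zero counting numbers (Welling, 2004).

## APPENDIX: ORDERING THE CLIQUES

We include a standard proof of the ordering used in section 3. Neither the fact nor the argument is new.

First, every nonempty triangulated graph has a *simplicial* vertex, one whose neighbors are pairwise adjacent (Dirac, 1961). This is clear for a complete graph. Otherwise choose a nonempty connected set $A$, maximal subject to the condition that the set $B$ of vertices neither in nor adjacent to $A$ is nonempty. Let $S$ be the remaining vertices. Each $s\in S$ is adjacent to all of $B$, or it could be added to $A$. Any two $s,t\in S$ are adjacent, or else a shortest path between them through $A$, together with a vertex of $B$, would form a chordless cycle of length at least four. By induction the subgraph on $B$ has a simplicial vertex, and this vertex is then simplicial in the whole graph.

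Now remove a simplicial vertex $z$, with neighbor set $N$, and order the maximal cliques of the remaining graph by induction. If $N$ is one of them, add $z$ to it, which changes no separator. Otherwise append $N\cup\{z\}$ to the list. Its separator is $N$, which lies in an earlier clique. □
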